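# Which $f$-Divergences Have a Closed Form Between Gaussians?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion model unlearning with an $f$-divergence uses an MSE-like loss when the divergence between two Gaussians has a closed form, and a min-max game otherwise. We locate the boundary between these two cases. Among analytic generators with a convergent expansion at the origin, the only closed forms are finite combinations of $\alpha$-divergences and their derivatives in $\alpha$. Every other loss in this class satisfies no algebraic differential equation, which excludes all formulas built from elementary, error, Bessel or hypergeometric functions. In particular, the Jensen–Shannon divergence between Gaussians, equivalently the capacity of the binary-input Gaussian channel, has no closed form. We also show that several losses can be differentially dependent only if they satisfy a linear relation, and deduce that the skew Jensen–Shannon losses are independent across all priors and noise levels. Finally, we characterize all denoising losses that arise from some $f$-divergence.

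## 1. Introduction

A common way to erase a concept from a diffusion model (DM) is to match its reverse transitions under a target prompt to those under an anchor prompt. Novello et al. (2026) measure the mismatch with an arbitrary $f$-divergence. Their framework, $f$-DMU, has two branches. The $\alpha$-divergences and the Jeffreys divergence give explicit functions of the mean squared error (MSE). Divergences with no known formula, such as Jensen–Shannon (JS), are estimated by a discriminator.

This division reflects the formulas that have been found so far. In this paper, we ask whether it is forced: *does the closed-form branch contain anything besides combinations of $\alpha$-divergences?*

We prove that it does not, for a class of generators that includes every smooth generator of $f$-DMU, and under a very permissive meaning of "closed form". The test is simple: expand $f(u)+uf(1/u)$ at $u=0$. If the expansion does not terminate, there is no formula.

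We then strengthen this in two ways. Adding finitely many new special functions does not cover even the skew JS family, and allowing the Gamma or zeta function does not give a formula for JS. Finally, we determine which losses come from an arbitrary generator, and use this to show that our hypotheses are needed. To our knowledge, the impossibility result is new even for JS alone.

## 2. Preliminaries

### 2.1 Related Work

**Divergences between Gaussians.** For equal covariances, every $f$-divergence is a function of the Mahalanobis distance (Ali & Silvey, 1966). Nielsen & Okamura (2022) give this function for $\alpha$-divergences and polynomial generators, and tabulate it for JS. Li & Dong (2026) use it as a robust denoising loss, and state without proof that the negative exponential divergence has no closed form. Butucea et al. (2026) note that no formula is available for general $f$. Cruz et al. (2026) single out KL and power divergences by a different property, tensorization.

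**Non-existence of formulas.** The lack of a JS formula motivated surrogate divergences (Nielsen, 2019). The rigorous evidence usually cited is the non-analyticity theorem of Watanabe et al. (2004). Non-analyticity at a point does not exclude a formula: $s^{-1/2}e^{1/s}\operatorname{erfc}(s^{-1/2})$ has a divergent Taylor series at $0$.

**Proof techniques.** We combine two known ideas. One is the minimal-equation argument that goes back to Hölder's (1887) theorem on the Gamma function. The other is Écalle's (1981–85) principle that the singularities of a Borel transform yield solutions of the linearized equation. We prove the version we need directly. Reductions of algebraic relations to linear ones are familiar in differential Galois theory (Hardouin & Singer, 2008). The derivative of the JS loss is a Mordell integral up to an elementary factor. The appearance of false theta series when such integrals are continued is known (Costin et al., 2023), and Theorem 4.4 rests on that mechanism.

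### 2.2 Diffusion Models

Let $\Phi$ be the original denoiser, with anchor prompt $\mathbf c$, and $\hat\Phi$ the unlearned one, with target prompt $\mathbf c^*$. Their reverse transitions at time $t$ are Gaussians with the same covariance. The squared Mahalanobis distance between them is
$$s=\gamma_t\|\Phi(\mathbf x_t,\mathbf c,t)-\hat\Phi(\mathbf x_t,\mathbf c^*,t)\|_2^2,$$
where $\gamma_t>0$ depends only on the noise schedule.

### 2.3 $f$-Divergence

A *generator* is a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, and $D_f(p\|q)=\int qf(p/q)$. Its symmetrization is
$$\bar f(u)=\tfrac12\big(f(u)+uf(1/u)\big).$$
The $\alpha$-divergence has generator $f_\alpha$, determined by $f_\alpha''(u)=u^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. Throughout, $Z\sim\mathcal N(0,1)$.

## 3. Closed-Form Losses with $f$-Divergence

The per-sample $f$-DMU loss is
$$h_f(s)=\mathbb E\,f\big(e^{\sqrt sZ-s/2}\big)=e^{-s/8}\,\mathbb E\,g_f(\sqrt sZ),\qquad g_f(x)=e^{x/2}\bar f(e^{-x}).\tag{1}$$
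The second equality holds because the density of $\mathcal N(-s/2,s)$ is $e^{-x/2-s/8}$ times that of $\mathcal N(0,s)$, and $g_f$ is the even part of $e^{-x/2}f(e^x)$. Thus the loss depends only on $\bar f$.

**Definition 3.1.** Analytic functions $H_1,\dots,H_n$ on an interval are *differentially dependent* if some nonzero complex polynomial in $s$ and finitely many derivatives $H_j^{(i)}$, $i\ge0$, vanishes identically. For $n=1$, we say that $H_1$ is *differentially algebraic*, or *has a closed form*.

This class contains the elementary, error, Bessel, hypergeometric, Lambert and elliptic functions. It is closed under arithmetic, composition, inversion, differentiation and integration (Rubel, 1989). In particular, $h_f$ has a closed form exactly when the gradient weight $h_f'$ has one. By analyticity, a relation on a subinterval holds on the whole interval.

**Definition 3.2.** A generator is *admissible* if there are polynomials $p_\alpha$, $\alpha\in\mathbb R$, with finitely many nonzero below any bound, such that for every $N$
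$$\bar f(u)=\sum_{\alpha\le N}p_\alpha(\log u)\,u^\alpha+O(u^N)\qquad(u\downarrow0).\tag{2}$$
Its *spectrum* is $\{\alpha:p_\alpha\ne0\}$. It is *regular* if, in addition:

- $\bar f$ is real-analytic on $(0,\infty)$;
- the $p_\alpha$ have bounded degree, $\sum_\alpha\|p_\alpha\|u_0^\alpha<\infty$ for some $u_0>0$, and the series sums to $\bar f$ on $(0,u_0)$.

Here $\|p\|$ is the sum of the absolute values of the coefficients.

Admissibility does not require convergence. By Puiseux's theorem, every real-analytic generator with algebraic $f''$ is regular.

**Skew Jensen–Shannon divergence**: For $a\in(0,\frac12]$, let $J_a$ be the loss of the regular generator
$$au\log u-(au+1-a)\log(au+1-a).\tag{3}$$
Then $J_a(s)$ is the mutual information $I(X;\sqrt sX+Z)$ for $X\sim\mathrm{Bernoulli}(a)$. The JS loss is $J_{1/2}$, and the binary-input Gaussian channel has capacity $J_{1/2}(4\,\mathrm{snr})$.

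## 4. Theoretical Analysis

All proofs are in Appendix A. An *exponential polynomial* is a finite sum of terms $cs^ke^{\beta s}$. An *operator* is a linear differential operator with coefficients in $\mathbb C[s]$.

### 4.1 Main Classification Result

**Theorem 4.1.** *If $f$ is admissible with infinite spectrum, then $h_f$ has no closed form. If $f$ is regular, the following are equivalent:*

1. *$h_f$ has a closed form;*
2. *the spectrum is finite;*
3. *$\bar f$ is a finite linear combination of functions $\partial_\alpha^mf_\alpha$, with $\alpha\in\mathbb R$ and $m\ge0$;*
4. *$h_f$ is an exponential polynomial.*

A regular loss is therefore either an exponential polynomial or outside the whole class of Definition 3.1.

### 4.2 Relations Between Losses

One could declare the JS loss a new special function and hope to express the other losses through it. Theorem 4.2 reduces such questions to linear ones, and Theorem 4.3 answers this one negatively.

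**Theorem 4.2.** *Let $f_1,\dots,f_n$ be regular and $\gamma_1,\dots,\gamma_n>0$. The losses $h_{f_j}(\gamma_js)$ are differentially dependent if and only if there are operators $L_j$, not all zero, such that*
$$\sum_jL_j\big[e^{\gamma_js/8}h_{f_j}(\gamma_js)\big]$$
*is an exponential polynomial.*

**Theorem 4.3.** *(a) For any distinct pairs $(a_j,\gamma_j)\in(0,\frac12]\times(0,\infty)$, the functions $J_{a_j}(\gamma_js)$ are differentially independent.*

*(b) Let $\phi_1,\dots,\phi_m$ be any analytic functions on $(0,\infty)$. For at most $m$ values of $a\in(0,\frac12]$ is $J_a$ differentially algebraic over the differential field generated by $s$ and all $\phi_l(\gamma s)$, $\gamma>0$.*

The identity of Guo et al. (2005) says that $2J_a'$ is the minimum mean squared error of estimating $X$. By (a), this identity and its derivatives generate all polynomial relations among these mutual informations, estimation errors and their derivatives, at signal-to-noise ratios in fixed proportion.

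### 4.3 Natural Boundary

The Gamma, digamma and zeta functions are not differentially algebraic, so excluding them needs a second obstruction.

**Theorem 4.4.** *Suppose that near $0$, $\bar f$ is a finite sum of terms $p(\log u)u^\alpha$ plus a power series with positive, finite radius of convergence. Then $h_f$ continues analytically to $|\arg s|<3\pi/2$ on the Riemann surface of the logarithm. It continues across no point of the two boundary rays.*

Multivalued analytic functions with at most countably many singular points are closed under arithmetic, composition, differentiation, integration, and solving algebraic or linear differential equations (Khovanskii, 2014, Ch. 5). Hence these operations cannot produce such an $h_f$ from any functions meromorphic on $\mathbb C$.

### 4.4 Which Losses Are $f$-Divergences

A smooth function $\psi$ on $(0,\infty)$ is *completely monotone* if $(-1)^k\psi^{(k)}\ge0$ for all $k\ge0$.

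**Theorem 4.5.** *Let $\rho:[0,\infty)\to\mathbb R$ be continuous with $\rho(0)=0$. There is a generator with $h_f(d^2)=\rho(d)$ for all $d\ge0$ if and only if $\rho$ is smooth on $(0,\infty)$ and*
$$\psi(y)=e^{1/(8y)}\rho'(y^{-1/2})$$
*is completely monotone.*

## 5. Results

### 5.1 Standard Divergences

Each negative entry below follows from Theorem 4.1 and a non-terminating logarithmic, geometric, binomial or exponential series.

| Divergence | $f(u)$ | Closed form of $h_f$ |
|---|---|---|
| KL, reverse KL | $u\log u$, $-\log u$ | $s/2$ |
| Jeffreys | $(u-1)\log u$ | $s$ |
| $\alpha$ (includes H² and $\chi^2$) | $f_\alpha$ | $\frac{e^{\alpha(\alpha-1)s/2}-1}{\alpha(\alpha-1)}$ |
| Total variation | $\frac12\lvert u-1\rvert$ | $\operatorname{erf}\sqrt{s/8}$ |
| JS, skew JS | Eq. (3) | none |
| Le Cam | $(u-1)^2/(u+1)$ | none |
| Negative exponential | $e^{1-u}+u-2$ | none |
| Arimoto, $0<\beta\ne1$ | $\frac{\beta}{\beta-1}\big[(1+u^\beta)^{1/\beta}-2^{1/\beta-1}(1+u)\big]$ | exists iff $1/\beta\in\{2,3,\dots\}$ |

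Theorem 4.4 also applies to the skew JS and Le Cam divergences. A rational generator gives a closed form exactly when $\bar f$ is a Laurent polynomial.

### 5.2 Necessity of the Hypotheses

The function $e^{1/(8y)}=\sum_k(8y)^{-k}/k!$ is completely monotone, and products preserve this property. Theorem 4.5 therefore shows that the following losses are $f$-divergences:

- the power losses $d^p$ with $p\ge1$, for which $\psi=pe^{1/(8y)}y^{-(p-1)/2}$;
- the pseudo-Huber losses $\sqrt{c^2+d^2}-c$ with $c>0$, for which $\psi=e^{1/(8y)}(1+c^2y)^{-1/2}$.

The Huber and clipped MSE losses are not smooth, so they are not $f$-divergences.

Neither condition in the definition of regularity can be dropped from Theorem 4.1. Total variation has a convergent expansion but is not analytic. Pseudo-Huber has an analytic generator (Appendix A.6). Both have closed forms that are not exponential polynomials.

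## 6. Conclusions

We determined the closed-form branch of $f$-DMU for regular generators. For loss design, this gives three guidelines: i) a regular generator yields a formula only through $\alpha$-divergences; ii) JS and its relatives must be evaluated numerically, for which the one-dimensional integral (1) suffices, as in Li & Dong (2026); iii) new explicit $f$-divergence losses can be found by choosing the loss first and applying Theorem 4.5. We do not classify the closed forms of non-admissible generators, or of non-regular generators with finite spectrum.

## A. Proofs

### A.1 Preliminaries

We use four classical results.

**Differential transcendence degree** (Kolchin, 1973, Ch. II). If $n$ differentially independent functions are differentially algebraic over the differential field generated by $s$ and $m$ functions, then $n\le m$. Adjoining differentially algebraic functions does not change this degree. Hence dependence is unaffected by adding such functions to the $H_j$, or by multiplying the $H_j$ by nonzero ones.

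**Watson's lemma.** If $k$ is integrable on $(0,1)$ and $k(t)\sim ct^{\beta-1}$ at $0$, with $c\neq0$ and $\beta>0$, then $\int_0^1e^{-zt}k(t)\,dt\sim c\,\Gamma(\beta)z^{-\beta}$ as $z\to\infty$ in $|\arg z|\le\pi/4$.

**Fabry's gap theorem.** If $\sum_kc_kq^{n_k}$ has radius of convergence $1$, where $n_k$ are increasing integers with $n_k/k\to\infty$, then every point of the unit circle is singular.

**Bernstein's theorem.** A finite function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$.

### A.2 Notation and Setup

Write $\mathcal Gg(s)=\mathbb E\,g(\sqrt sZ)$. Let $\mathcal T$ be the space of even continuous functions $g$ such that, for every $N$,
$$g(x)=\sum_{\lambda\le N}q_\lambda(x)e^{-\lambda x}+O(e^{-Nx})\qquad(x\to+\infty),$$
where the $q_\lambda$ are polynomials, finitely many of them nonzero below any bound. For $g\in\mathcal T$, the function $\mathcal Gg$ is analytic on $(0,\infty)$. The *modes* of $g$ are the entire functions
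$$w_\lambda(s)=\mathcal G[q_\lambda(x)e^{-\lambda x}](s)=q_\lambda(-\partial_\mu)\,e^{\mu^2s/2}\big|_{\mu=\lambda}.\tag{4}$$
Each mode is $e^{\lambda^2s/2}$ times a polynomial in $s$. If $\lambda\ne0$ and $q_\lambda$ has leading term $cx^k$, that polynomial has leading term $c(-\lambda s)^k$. So for $\lambda\neq0$, we have $w_\lambda=0$ only if $q_\lambda=0$.

If $f$ is admissible, then $g_f(\sqrt\gamma\,\cdot)\in\mathcal T$, with exponents $\lambda=\sqrt\gamma(\alpha-\frac12)$ for $\alpha$ in the spectrum. By (1),
$$e^{\gamma s/8}h_f(\gamma s)=\mathcal G[g_f(\sqrt\gamma\,\cdot)](s).\tag{5}$$

For a polynomial $P(s,Y)$ in variables $Y=(Y_{j,i})$ and a tuple $G=(G_j)$ of functions, $P[G]$ denotes the result of substituting $G_j^{(i)}$ for $Y_{j,i}$.

### A.3 From Algebraic to Linear Relations

**Proposition A.1.** *Let $g_1,\dots,g_n\in\mathcal T$ have modes $w_{j,\lambda}$. If the functions $G_j=\mathcal Gg_j$ are differentially dependent, then there are operators $L_j$, not all zero, with*
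$$\sum_jL_jw_{j,\lambda}=0\qquad\text{for every }\lambda>0.$$

*Proof.* We carry a relation to negative $s$ in two ways, and compare the exponentially small terms by which the results differ.

**Step 1: Reduction to decaying functions.** Subtract $\sum_{\lambda\le0}q_{j,\lambda}(|x|)e^{-\lambda|x|}$ from $g_j$. We have $\mathcal G[e^{-\lambda|x|}]=e^{\lambda^2s/2}\operatorname{erfc}(\lambda\sqrt{s/2})$. This function and its $\lambda$-derivatives are differentially algebraic in $s$, so dependence is preserved. The modes with $\lambda>0$ are unchanged. We may thus assume $g_j(x)=O(e^{-\epsilon|x|})$ for some $\epsilon>0$.

**Step 2: Laplace representation.** Put $b_j(z)=\int_0^\infty g_j(x)e^{zx}dx$. For every $N$,
$$b_j(z)-\sum_{0<\lambda\le N}q_{j,\lambda}(-\partial_\mu)\frac1{\mu-z}\Big|_{\mu=\lambda}$$
extends holomorphically to $\operatorname{Re}z<N$. Hence $B_j(z)=b_j(z)+b_j(-z)$ is even and meromorphic on $\mathbb C$, with poles only at the nonzero real points $\pm\lambda$. By (4),
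$$\operatorname{Res}_{z=\lambda}B_j(z)e^{sz^2/2}=-w_{j,\lambda}(s)\qquad(\lambda>0).\tag{6}$$
The bounded function $B_j(i\xi)$, $\xi\in\mathbb R$, is the Fourier transform of $g_j$. Therefore, for $s>0$,
$$G_j(s)=\frac1\pi\int_0^\infty B_j(i\xi)e^{-s\xi^2/2}d\xi=\int_0^\infty e^{-s\zeta}\varphi_j(\zeta)\,d\zeta,\qquad\varphi_j(\zeta)=\frac{B_j(i\sqrt{2\zeta})}{\pi\sqrt{2\zeta}}.$$

Let $\mathcal A$ be the space of holomorphic functions on $\mathbb C\setminus(-\infty,0]$ that near $0$ equal $\zeta^{-1/2}$ times a convergent power series in $\zeta^{1/2}$. It contains the $\varphi_j$ and the polynomials. It is closed under multiplication by $\zeta$ and under the convolution
$$(\varphi*\psi)(\zeta)=\zeta\int_0^1\varphi(t\zeta)\psi((1-t)\zeta)\,dt.$$

Given a polynomial $P(s,Y)$, fix an integer $K>\deg_sP$. Define $\Psi_P\in\mathcal A$ from $s^{-K}P$ by replacing $s^{-k}$ with $\zeta^{k-1}/(k-1)!$, each $Y_{j,i}$ with $(-\zeta)^i\varphi_j$, and products with convolutions. The Laplace transform of $\Psi_P$ is $s^{-K}P[G]$. By injectivity of the Laplace transform and the identity theorem,
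$$P[G]=0\iff\Psi_P=0\text{ on }\mathbb C\setminus(-\infty,0].\tag{7}$$

**Step 3: Passing to negative $s$.** Fix $M>0$ such that $\sqrt{2M}$ is not a pole of any $B_j$. Integrating along segments, set
$$\mathcal L_\pm\psi(s)=\int_0^{M(-1\pm i)}e^{-s\zeta}\psi(\zeta)\,d\zeta,\qquad G_j^\pm=\mathcal L_\pm\varphi_j.$$
All estimates from here on are for real $s\to-\infty$, and $\tilde O$ hides a power of $|s|$. For $\psi\in\mathcal A$, the function $\mathcal L_\pm\psi$ is entire and bounded on $s\le0$, with derivative $\mathcal L_\pm(-\zeta\psi)$. Moreover,
$$\mathcal L_\pm\frac{\zeta^{k-1}}{(k-1)!}=s^{-k}+O(e^{Ms}),\qquad\mathcal L_\pm(\varphi*\psi)=\mathcal L_\pm\varphi\cdot\mathcal L_\pm\psi+O(e^{Ms}).$$
The first error is the integral over the rest of the ray. The second is the part of a double integral where $\operatorname{Re}(\zeta_1+\zeta_2)<-M$. It follows that
$$s^{-K}P[G^\pm]=\mathcal L_\pm\Psi_P+O(e^{Ms}).$$
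Together with (7) and Watson's lemma, this gives, for every polynomial $P$:

- **(i)** if $P[G]=0$, then $P[G^\pm]=\tilde O(e^{Ms})$;
- **(ii)** if $P[G]\ne0$, then $|P[G^\pm]|\sim c|s|^\tau$ for some $c>0$ and $\tau\in\mathbb R$.

**Step 4: Comparing $G^+$ and $G^-$.** Substitute $z=i\sqrt{2\zeta}$, and let $z_0=\sqrt{2M(1+i)}$. Since $B_j$ is even,
$$G_j^-=\frac1{\pi i}\int_0^{z_0}B_j(z)e^{sz^2/2}dz,\qquad G_j^+=-\frac1{\pi i}\int_0^{\bar z_0}B_j(z)e^{sz^2/2}dz.$$
Join $\bar z_0$ to $z_0$ along the hyperbola $\operatorname{Re}z^2=2M$. This arc avoids the poles, and on it $|e^{sz^2/2}|=e^{Ms}$. The residue theorem and (6) give
$$G_j^++G_j^-=2\sum_{0<\lambda<\sqrt{2M}}w_{j,\lambda}+O(e^{Ms}).\tag{8}$$
The error is the integral over the arc, so (8) can be differentiated in $s$ any number of times.

**Step 5: A minimal relation.** Choose $P\ne0$ with $P[G]=0$ and least total degree $D$ in $Y$. Then $D\ge1$. Write $w_{j,\lambda}^{(i)}=v_{j,i,\lambda}(s)e^{\lambda^2s/2}$ with polynomials $v_{j,i,\lambda}$. With a formal symbol $X$, define $\theta$ and the polynomials $P_\omega$ by
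$$\theta_{j,i}=2\sum_{\lambda>0}v_{j,i,\lambda}(s)X^{\lambda^2/2},\qquad P(s,\theta-Y)=\sum_{\omega\ge0}P_\omega(s,Y)X^\omega.$$
Only finitely many exponents $\omega$ lie below any bound. Also $P_0=P(s,-Y)$, and $\deg_YP_\omega<D$ for $\omega>0$. Substituting (8) into $P[G^+]$ and using (i), we get
$$\sum_{\omega<M}P_\omega[G^-]\,e^{\omega s}=\tilde O(e^{Ms}).\tag{9}$$

We claim that $P_\omega[G]=0$ for every $\omega$. Otherwise, let $\omega_0$ be the least exception, and take $M>\omega_0$. The terms of (9) with $\omega<\omega_0$ are $\tilde O(e^{Ms})$ by (i). Those with $\omega>\omega_0$ are $\tilde O(e^{\omega s})$. So $P_{\omega_0}[G^-]$ decays exponentially, contradicting (ii).

By minimality of $D$, each $P_\omega$ with $\omega>0$ is the zero polynomial. Thus $P(s,\theta-Y)=P(s,-Y)$. Let $Q$ be the homogeneous part of $P$ of degree $D$ in $Y$. Comparing terms of degree $D-1$ in $Y$ yields
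$$\sum_{j,i}\theta_{j,i}\,\frac{\partial Q}{\partial Y_{j,i}}(s,Y)=0.$$
Choose a constant vector $y$ such that the polynomials $\ell_{j,i}(s)=\frac{\partial Q}{\partial Y_{j,i}}(s,y)$ are not all zero. The coefficient of $X^{\lambda^2/2}$ gives $\sum_{j,i}\ell_{j,i}v_{j,i,\lambda}=0$ for each $\lambda>0$. The operators $L_j=\sum_i\ell_{j,i}\partial_s^i$ are as required. ∎

### A.4 Proofs of Theorems 4.1–4.3

**Proof of Theorem 4.1.** Suppose that $f$ is admissible and $h_f$ has a closed form. By (5) and Proposition A.1, one nonzero operator annihilates every mode of $g_f$ with $\lambda>0$. The nonzero modes have distinct exponential rates, so they are linearly independent. The kernel of the operator is finite-dimensional, so the spectrum is finite. This proves the first claim and 1 ⇒ 2.

If $f$ is regular with finite spectrum, then by analyticity $\bar f$ equals its finite expansion on all of $(0,\infty)$. So $\bar f''$ is a finite combination of the functions $u^{\alpha-2}\log^mu=\partial_\alpha^mf_\alpha''$. Since $\bar f(1)=\bar f'(1)=0$, we get 2 ⇒ 3.

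For $U=e^{\sqrt sZ-s/2}$, we have $\mathbb E[U^\alpha\log^mU]=\partial_\alpha^me^{\alpha(\alpha-1)s/2}$, which gives 3 ⇒ 4. The implication 4 ⇒ 1 is immediate. ∎

**Proof of Theorem 4.2.** Let $g_j=g_{f_j}(\sqrt{\gamma_j}\,\cdot)$ and $G_j=\mathcal Gg_j$. By (5), the losses are dependent exactly when the $G_j$ are.

If $\sum_jL_jG_j$ is an exponential polynomial, some nonzero operator $A$ annihilates it. The products $AL_j$ are not all zero, so the $G_j$ are dependent.

Conversely, take the $L_j$ from Proposition A.1. Let $\mathcal R\subset\mathcal T$ consist of the real-analytic functions that equal their expansion for large $x$, with bounded degrees and $\sum_\lambda\|q_\lambda\|e^{-\lambda x_0}<\infty$ for some $x_0$. Each $g_j$ lies in $\mathcal R$. The heat equation and Gaussian integration by parts give
$$\partial_s\mathcal Gg=\mathcal G\big[\tfrac12g''\big],\qquad s\,\mathcal Gg=\mathcal G\Big[x\int_0^xg\Big].$$
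Both operations on $g$ preserve $\mathcal R$ and act termwise, after enlarging $x_0$. The constant of integration affects only $\lambda=0$. The same two identities hold for each single term, with any antiderivative. So the operations act on the modes with $\lambda\ne0$ as $\partial_s$ and as multiplication by $s$.

Hence $\sum_jL_jG_j=\mathcal Gg$ for some $g\in\mathcal R$ whose modes with $\lambda>0$ are $\sum_jL_jw_{j,\lambda}=0$. The expansion of $g$ is therefore finite. By analyticity, $g$ is an exponential polynomial on $\mathbb R$, and by (4) so is $\mathcal Gg$. ∎

**Proof of Theorem 4.3.** (a) The map $f\mapsto uf(1/u)$ exchanges $a$ and $1-a$ in (3). Expanding the logarithm, the coefficient of $u^k$ in $\bar f$, for $k\ge2$, is
$$\frac{(-1)^{k+1}\sqrt{a(1-a)}}{k(k-1)}\cosh\big((k-\tfrac12)\kappa\big),\qquad\kappa=\log\frac{1-a}a\ge0.\tag{10}$$
Put $r_j=\sqrt{\gamma_j}$. For large $\lambda$, the modes are $w_{j,\lambda}=c_j(\lambda)e^{\lambda^2s/2}$, where $c_j(\lambda)$ is given by (10) if $\lambda=r_j(k-\frac12)$ and is zero otherwise.

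Suppose the functions are dependent. Write the operators of Proposition A.1 as $L_j=\sum_ls^l\chi_{j,l}(\partial_s)$. Fix $l$ such that the polynomials $\chi_j=\chi_{j,l}$ are not all zero, and discard the indices with $\chi_j=0$. Taking the coefficient of $s^l$,
$$\sum_j\chi_j(\lambda^2/2)\,c_j(\lambda)=0\qquad\text{for all large }\lambda.$$

Let $r$ be the smallest remaining $r_j$, and take $\lambda=rp/2$ with $p$ an odd prime. An index with $r_j>r$ contributes only if $r/r_j=p'/p$ for an integer $0<p'<p$. This fraction is in lowest terms, so it can occur for at most one prime $p$. For all large primes, therefore,
$$\sum_{j:\,r_j=r}\sqrt{a_j(1-a_j)}\;\chi_j(r^2p^2/8)\cosh(\kappa_jp/2)=0.$$
The $\kappa_j$ in this sum are distinct, so the term with the largest one dominates as $p\to\infty$. This is a contradiction.

(b) Suppose that $m+1$ priors qualify. Their equations involve a finite set $S$ of scales, and we may assume $1\in S$. Let $S^N$ be the set of products of $N$ elements of $S$. Rescale the equations by each $\gamma\in S^N$. Then the $(m+1)|S^N|$ functions $J_a(\gamma s)$ are differentially algebraic over the field generated by $s$ and $m|S^{N+1}|$ functions. By (a), $(m+1)|S^N|\le m|S^{N+1}|$ for all $N$. This forces exponential growth, whereas $|S^N|\le(N+1)^{|S|}$. ∎

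### A.5 Proof of Theorem 4.4

For a large $x_0$ and $x\ge x_0$, we have $g_f(x)=E(x)+\sum_{k\ge2}c_ke^{-(k-1/2)x}$, with $E$ an exponential polynomial. This formula extends $g_f$ holomorphically to $\operatorname{Re}x\ge x_0$, with at most exponential growth. By (1), it suffices to study
$$G(s)=\sqrt{\frac2{\pi s}}\int_0^\infty g_f(x)e^{-x^2/(2s)}dx.$$
Replace $[x_0,\infty)$ by the ray $x_0+e^{i\vartheta}[0,\infty)$, where $|\vartheta|\le\pi/2$. The new integral is holomorphic for $|\arg s-2\vartheta|<\pi/2$. By Cauchy's theorem these integrals agree on overlaps, so they continue $G$ to $|\arg s|<3\pi/2$.

At $s=e^{\pm i\pi}\sigma$ with $\sigma>0$, the two square roots have opposite signs. The contributions of $[0,x_0]$ therefore cancel in the sum:
$$G(e^{i\pi}\sigma)+G(e^{-i\pi}\sigma)=\frac1i\sqrt{\frac2{\pi\sigma}}\int_{x_0-i\infty}^{x_0+i\infty}g_f(x)e^{x^2/(2\sigma)}dx.$$
The series converges uniformly on this line. Integrating termwise, the right side equals
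$$\tilde E(\sigma)+2e^{-\sigma/8}\sum_{k\ge2}c_ke^{-k(k-1)\sigma/2},$$
with $\tilde E$ entire. Since $0<\limsup|c_k|^{1/k}<\infty$, the last sum is a power series in $e^{-\sigma}$ with radius of convergence $1$. The identity thus extends to $\operatorname{Re}\sigma>0$, and by Fabry's theorem the sum is singular at every point of the imaginary axis.

On $\arg\sigma=\pi/2$, the term $G(e^{-i\pi}\sigma)$ is holomorphic. So $G(e^{i\pi}\sigma)$ is singular at every point of that ray. The other ray is symmetric. ∎

### A.6 Proof of Theorem 4.5

We decompose $f$ into call and put payoffs, as is standard in option pricing. Carr & Lee (2009) study the related problem of replicating a function of the variance, without a convexity constraint.

Generators are exactly the functions $f(u)=c(u-1)+\int k_v(u)\,\nu(dv)$, where $\nu=f''$ is a locally finite positive measure on $(0,\infty)$. Here $k_v(u)=(u-v)_+$ for $v\ge1$, and $k_v(u)=(v-u)_+$ for $v<1$.

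Let $U=e^{dZ-d^2/2}$. Then $\mathbb EU=1$, and $\mathbb Ek_v(U)$ vanishes at $d=0$. Differentiating the Black–Scholes formula gives
$$\partial_d\,\mathbb Ek_v(U)=\sqrt{\frac v{2\pi}}\exp\Big(-\frac{d^2}8-\frac{\log^2v}{2d^2}\Big).$$
By Tonelli's theorem,
$$h_f(d^2)=\int_0^de^{-r^2/8}\psi(r^{-2})\,dr,\qquad\psi(y)=\int\sqrt{\frac v{2\pi}}\,e^{-y(\log v)^2/2}\,\nu(dv).\tag{11}$$
If $h_f$ is finite everywhere, then so is the nonincreasing function $\psi$. It is the Laplace transform of a positive measure, hence completely monotone. This proves necessity.

Conversely, Bernstein's theorem gives $\psi(y)=\int e^{-y\zeta}\mu(d\zeta)$. Let $\nu$ be the image of $\sqrt{2\pi}\,e^{-\sqrt{\zeta/2}}\mu(d\zeta)$ under $v=e^{\sqrt{2\zeta}}$. It is locally finite, and (11) gives $h_f(d^2)=\rho(d)$. ∎

For the pseudo-Huber loss, $\psi$ is $y^{-1/2}$ times a power series in $1/y$ that converges for large $y$. Termwise inversion gives $\mu(d\zeta)=\zeta^{-1/2}F(\zeta)\,d\zeta$ with $F$ entire, and $F\ge0$ on $[0,\infty)$ because $\mu$ is positive. By (11), the choice $f''(v)=\sqrt\pi\,v^{-3/2}F(\frac12\log^2v)$ yields this loss. This generator is real-analytic, as claimed in Section 5.2.
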